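# A short proof of the generalised bootstrap limit theorem for non-regular convex M-estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the limit theorems of Bose and Chatterjee (2001) for non-regular convex M-estimates and their generalised bootstrap. An averaging inequality controls the minimiser of a convex function by an integrated error, so Fubini's theorem can replace uniform convergence. Two tacit assumptions of the original are made explicit: a local second moment for the loss, and weight variance of order $o(n)$. The limiting minimisers are assumed almost surely unique. The bootstrap distribution functions converge at all points when the score covariance is nonsingular and the limiting gradient is invertible, and at continuity points in general. Examples show that the two tacit assumptions, and nonsingularity in the claim about all points, cannot be omitted.

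*MSC:* primary 62G09; secondary 62G20; 60F05

*Keywords:* Convex minimisation; Non-regular M-estimates; Weighted bootstrap; Convergence in measure

## 1. Introduction

Let $X,X_1,X_2,\ldots$ be i.i.d., and consider a measurable real loss $f(\theta,x)$, convex in $\theta\in\mathbb R^p$. Its risk $Q(\theta)=Ef(\theta,X)$ is taken to be finite everywhere and smallest at a single point $\theta_0$. The estimate $\theta_n$ and its generalised bootstrap version $\theta_{nB}$ are measurably chosen minimisers of
$$\sum_{i=1}^n f(\theta,X_i)\qquad\text{and}\qquad\sum_{i=1}^n w_{ni}f(\theta,X_i),$$
where the random weights $w_{ni}\ge0$ are independent of the data. The problem is non-regular when $Q$ is not approximately quadratic near $\theta_0$.

The bootstrap of non-regular quantiles was studied by Huang et al. (1996) and Knight (1998). Bose and Chatterjee (2001) treated general convex losses. Their Theorem 2.1 gives the limit law of $\theta_n$. Their main result, Theorem 3.1, gives the joint limit of $\theta_n$ and the conditional distribution function of $\theta_{nB}$, which may remain random. We reprove both theorems under the same numbers.

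The standard route to such results has two stages. The "convexity lemma" first turns pointwise convergence of random convex functions into uniform convergence on compact sets. It is proved from Theorem 10.8 of Rockafellar (1970) by diagonal subsequences (Andersen and Gill, 1982), or by a grid argument (Pollard, 1991). An argmin lemma then passes from uniform convergence to the minimisers. The most economical account we know is that of Hjort and Pollard (1993); see Kato (2009) and Brunel (2025) for later developments. For $p=1$ one can instead locate the minimiser by the sign of a derivative (Ferger, 2025). Bose and Chatterjee use both stages, together with a lemma on subgradients and a further argmin lemma of Knight (1998), which they apply conditionally on the data.

Our proof has no first stage. Contracting a ball towards a minimiser of a convex function cannot raise the value of the function at any point of the ball. Integrated over the ball, this shows that convergence *in measure* forces minimisers to converge, and Fubini's theorem supplies convergence in measure. The argument is an averaged form of Lemma 2 of Hjort and Pollard (1993), and is about as long as that lemma alone. Its conclusion can also be deduced from Rockafellar's theorem. What we offer is the direct proof, which we have not seen elsewhere, and its use here.

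The remaining ideas are known. One variance calculation, of the kind in Niemiro (1992) and Bose and Chatterjee (2001), covers both estimates. We avoid a conditional argmin lemma by using independent replicates of the weights. This device goes back to Hoeffding (1952); see Bücher and Kojadinovic (2019) for the bootstrap and Aldous (1985) for random limits. No stochastic process is bounded uniformly, and there is no separate proof of consistency or tightness. Beyond the definition of convexity, we use only that finite convex functions are continuous and have monotone difference quotients.

The printed theorems need three provisos: a local second moment for $f$, the bound $\operatorname{Var}(w_{n1})=o(n)$, and a nonsingular score covariance if convergence is claimed at *every* point. Section 2 treats $\theta_n$ and Section 3 the bootstrap. Section 4 shows that the main theorem is false if any one proviso is dropped.

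## 2. Limit distribution of the estimates

Let $g(x)$ be a measurable subgradient of $f(\cdot,x)$ at $\theta_0$, so that
$$R(v,x)=f(\theta_0+v,x)-f(\theta_0,x)-v^{\mathrm T}g(x)\ge0 .$$

**Assumption M.** $E|g(X)|^2<\infty$, and for each $u$ there is a $t>0$ with $ER(tu,X)^2<\infty$.

Put $\Sigma=Eg(X)g(X)^{\mathrm T}$ and let $W\sim\mathrm N(0,\Sigma)$.

**Assumption A.** (i) For some numbers $a_n>0$ and some finite function $\Psi$,
$$n^{1/2}a_n[Q(\theta_0+u/a_n)-Q(\theta_0)]\to\Psi(u)\quad\text{for all }u.$$
(ii) Almost surely, $u^{\mathrm T}W+\Psi(u)$ has a unique minimiser $U$.

**Remark 1.** Bose and Chatterjee ask that $u^{\mathrm T}s+\Psi(u)$ have a unique minimiser for Lebesgue almost all $s$. For nonsingular $\Sigma$ this is the same as A(ii). For singular $\Sigma$, A(ii) is what makes their limit well defined. Their condition that $a_n$ be monotone is not needed.

**Remark 2.** Their proof uses Assumption M without listing it. It needs $\Sigma$ to be finite, and it needs $u^{\mathrm T}[g(\theta_0+tu,X)-g(X)]$ to be square integrable for small $t$, where $g(\theta,x)$ is a subgradient at $\theta$. This variable dominates $R(tu,X)/t$.

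We write $\Rightarrow$ for convergence in distribution.

**Theorem 2.1.** *Under Assumptions M and A, $U_n=a_n(\theta_n-\theta_0)\Rightarrow U$.*

Three lemmas serve for this theorem and for the bootstrap. For continuous functions on $\mathbb R^p$, define the metric
$$d(y,z)=\int\min\{1,|y(u)-z(u)|\}\,e^{-|u|}\,du .$$

**Lemma 2.1.** *Let $z$ be continuous with a unique minimiser $m$, and let $y_n$ be convex with a minimiser $u_n$. If $d(y_n,z)\to0$, then $u_n\to m$.*

**Proof.** Fix $\varepsilon>0$. The minimum of $z$ on the shell $K=\{b:\varepsilon\le|b-m|\le3\varepsilon\}$ exceeds $z(m)$. So there are $c\in(0,1]$ and a ball $B$ about $m$, of radius at most $\varepsilon$, such that $z(b)-z(a)\ge c$ for all $a\in B$ and $b\in K$.

Suppose $|u_n-m|\ge4\varepsilon$, and put
$$\lambda=\frac{2\varepsilon}{|u_n-m|}\le\frac12,\qquad \tau(a)=(1-\lambda)a+\lambda u_n .$$
Since $\tau(a)-m=\lambda(u_n-m)+(1-\lambda)(a-m)$, the map $\tau$ sends $B$ into $K$. Thus for $a\in B$ we have $z(\tau(a))\ge z(a)+c$, whereas $y_n(\tau(a))\le y_n(a)$ by convexity and minimality. With $D=\min\{1,|y_n-z|\}$, it follows that
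$$c\le D(a)+D(\tau(a)),\qquad a\in B .$$
Integrate over $B$. The Jacobian of $\tau$ is at least $2^{-p}$, so
$$c\operatorname{vol}(B)\le(1+2^p)\int_{|u-m|\le3\varepsilon}D(u)\,du\le(1+2^p)\,e^{|m|+3\varepsilon}\,d(y_n,z).$$
This is impossible for large $n$. □

For a finite convex function $\Phi$, put $z_s(u)=u^{\mathrm T}s+\Phi(u)$. Let $h(s)$ be the minimiser of $z_s$ whenever there is exactly one. The map $s\mapsto z_s$ is $d$-continuous by dominated convergence, so Lemma 2.1 shows that $h$ is continuous on its domain.

**Lemma 2.2.** *Let $Z_n$ be random convex functions with measurable minimisers $u_n$, and let $S_n,T_n$ be random vectors. Suppose that*
$$Z_n(u)=u^{\mathrm T}S_n+\Phi(u)+o_P(1)\quad\text{for each }u.\tag{2.1}$$
*If $(T_n,S_n)\Rightarrow(T,S)$ and $h(S)$ is almost surely defined, then $(T_n,u_n)\Rightarrow(T,h(S))$.*

**Proof.** Put $\rho_n=d(Z_n,z_{S_n})$. By (2.1), Fubini's theorem and dominated convergence, $E\rho_n\to0$. Hence $(T_n,S_n,\rho_n)\Rightarrow(T,S,0)$.

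The rest is the usual proof of the continuous mapping theorem. Given a closed set $F$, let $F^*$ be the closure of the set of values $(T_n,S_n,\rho_n)(\omega)$, taken over all pairs $(n,\omega)$ with $(T_n,u_n)(\omega)\in F$. Suppose that $(t,s,0)\in F^*$ and that $h(s)$ is defined. Along some sequence of such pairs, $T_n\to t$ and
$$d(Z_n,z_s)\le\rho_n+d(z_{S_n},z_s)\to0 .$$
Lemma 2.1 gives $u_n\to h(s)$ along this sequence, so $(t,h(s))\in F$. Therefore
$$\limsup_n P[(T_n,u_n)\in F]\le P[(T,S,0)\in F^*]\le P[(T,h(S))\in F].$$
The portmanteau theorem gives both the first inequality and the conclusion. □

**Lemma 2.3.** *Let Assumption M hold, and let $b_n,\kappa_n>0$ satisfy $\kappa_n^2=o(n)$ and*
$$n^{1/2}\kappa_n^{-1}b_n[Q(\theta_0+u/b_n)-Q(\theta_0)]\to\Phi(u)\quad\text{for all }u.\tag{2.2}$$
*Let the weights be independent of the data, with $\max_iEw_{ni}^2=O(\kappa_n^2)$ and $\bar w_n=n^{-1}\sum_iw_{ni}\to1$ in probability. Then $Eg(X)=0$, and (2.1) holds for*
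$$Z_n(u)=\frac{b_n}{\kappa_n\sqrt n}\sum_{i=1}^nw_{ni}[f(\theta_0+u/b_n,X_i)-f(\theta_0,X_i)],\qquad S_n=\frac1{\kappa_n\sqrt n}\sum_{i=1}^nw_{ni}g(X_i).$$

**Proof.** Fix $u\ne0$. By convexity, $q(b)=b[Q(\theta_0+u/b)-Q(\theta_0)]$ and $bR(u/b,x)$ are nonincreasing in $b>0$. By (2.2), $q(b_n)\to0$. Since $q$ is strictly positive, $b_n\to\infty$.

Put $r_n(x)=b_nR(u/b_n,x)\ge0$. From $0\le Er_n(X)=q(b_n)-u^{\mathrm T}Eg(X)$ we get $u^{\mathrm T}Eg(X)\le0$. As $u$ is arbitrary, $Eg(X)=0$, and so $Er_n(X)=q(b_n)\to0$. Thus $r_n(X)\to0$ in probability. For large $n$ it is dominated by the square integrable variable $R(tu,X)/t$ of Assumption M. Hence $Er_n(X)^2\to0$. Now
$$Z_n(u)-u^{\mathrm T}S_n=\frac{\sqrt n\,q(b_n)}{\kappa_n}\,\bar w_n+\frac1{\kappa_n\sqrt n}\sum_{i=1}^nw_{ni}[r_n(X_i)-Er_n(X)].$$
The first term tends to $\Phi(u)$ in probability. The second has orthogonal summands, so its mean square is at most $\kappa_n^{-2}(\max_iEw_{ni}^2)\,Er_n(X)^2\to0$. □

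**Proof of Theorem 2.1.** Use Lemma 2.3 with $w_{ni}=\kappa_n=1$, $b_n=a_n$ and $\Phi=\Psi$, which is convex as a limit of convex functions. Then $U_n$ minimises $Z_n$, and $S_n$ equals
$$W_n=n^{-1/2}\sum_{i=1}^ng(X_i).$$
The central limit theorem gives $W_n\Rightarrow W$, and Lemma 2.2 applies. □

## 3. Limit distribution of the bootstrap

Let each row of weights be nonnegative, exchangeable and independent of the data, with $\sigma_n^2=\operatorname{Var}(w_{n1})$. Write $P_B$ and $E_B$ for probability and expectation given the data, and put
$$W_{nB}=\frac1{\sigma_n\sqrt n}\sum_{i=1}^n(w_{ni}-1)g(X_i).$$
We assume that
$$Ew_{n1}=1,\qquad\operatorname{corr}(w_{n1},w_{n2})=O(n^{-1}),\tag{3.1}$$
$$\sigma_n\to C\in(0,\infty],\qquad\sigma_n^2=o(n),\tag{3.2}$$
$$E_B\exp(\mathrm it^{\mathrm T}W_{nB})\to\exp(-t^{\mathrm T}\Sigma t/2)\quad\text{in probability, for each }t.\tag{3.3}$$
Condition (3.3) is the bootstrap central limit theorem, which is also a hypothesis of the original result. Let $W_B$ be an independent copy of $W$, and read $1/\infty$ as $0$.

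**Assumption B.** (i) For some numbers $\beta_n>0$ and some finite function $\Psi_1$,
$$n^{1/2}\sigma_n^{-1}\beta_n[Q(\theta_0+u/\beta_n)-Q(\theta_0)]\to\Psi_1(u)\quad\text{for all }u.$$
(ii) With $h_1(s)$ denoting the unique minimiser of $u^{\mathrm T}s+\Psi_1(u)$, the vector $V=h_1(W_B+C^{-1}W)$ is almost surely defined.

**Remark 3.** Bose and Chatterjee take $\nabla\Psi$ and $\nabla\Psi_1$ to be invertible, and write the unique minimisers as $U=(\nabla\Psi)^{-1}(-W)$ and $h_1(s)=(\nabla\Psi_1)^{-1}(-s)$. They do not list the condition $\sigma_n^2=o(n)$. Given the other assumptions, it is equivalent to $\beta_n\to\infty$, which their local expansion needs. One direction was shown in Lemma 2.3. Conversely, if $\beta_n\to\infty$, then A(i) and monotonicity give $q(\beta_n)\to0$ in the notation of that proof. Since $\Psi_1\not\equiv0$, B(i) then forces $n^{1/2}/\sigma_n\to\infty$.

With vector inequalities read coordinatewise, define
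$$G_{nB0}(x)=P_B[\beta_n(\theta_{nB}-\theta_0)\le x],\qquad G_{BW0}(x)=P[V\le x\mid W],$$
$$G_{nB}(x)=P_B[\beta_n(\theta_{nB}-\theta_n)\le x],\qquad G_{BW}(x)=P[V-C_1U\le x\mid W],$$
where $C_1$ is the constant in part (b) below.

**Theorem 3.1.** *Let Assumptions M, A and B and conditions (3.1)–(3.3) hold.*

(a) *If $x_1,\ldots,x_k$ are continuity points of the distribution function of $V$, then*
$$(U_n,G_{nB0}(x_1),\ldots,G_{nB0}(x_k))\Rightarrow(U,G_{BW0}(x_1),\ldots,G_{BW0}(x_k)).$$

(b) *If $\beta_n/a_n\to C_1\in[0,\infty)$ and $x_1,\ldots,x_k$ are continuity points of the distribution function of $V-C_1U$, then*
$$(U_n,G_{nB}(x_1),\ldots,G_{nB}(x_k))\Rightarrow(U,G_{BW}(x_1),\ldots,G_{BW}(x_k)).$$

(c) *Suppose that $\Sigma$ is nonsingular and that $h_1$ is one-one outside a Lebesgue null set, as it is when $h_1(s)=(\nabla\Psi_1)^{-1}(-s)$. Then (a) and (b) hold for all $x_1,\ldots,x_k$.*

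In particular, if $\Psi_1=\Psi$, $C=\infty$ and $C_1=0$, then $G_{BW}$ is the nonrandom distribution function of $U$, and the bootstrap is consistent.

**Proof of Theorem 3.1.** We treat (a) and (b) together. Put $c_n=c=0$ for (a), and $c_n=\beta_n/a_n$, $c=C_1$ for (b). Let $G_n$ and $G$ be the corresponding distribution functions.

(i) *Replicates.* Take $l$ independent copies of the weight vector, independent of the data, and mark them by superscripts $\nu=1,\ldots,l$. Let $W,W_B^1,\ldots,W_B^l$ be i.i.d. Conditioning on the data and using (3.3) with bounded convergence,
$$E\exp\Big(\mathrm it_0^{\mathrm T}W_n+\mathrm i\sum_\nu t_\nu^{\mathrm T}W_{nB}^\nu\Big)=E\Big[e^{\mathrm it_0^{\mathrm T}W_n}\prod_\nu E_Be^{\mathrm it_\nu^{\mathrm T}W_{nB}}\Big]\to\prod_{\nu=0}^le^{-t_\nu^{\mathrm T}\Sigma t_\nu/2}.$$
So $(W_n,W_{nB}^1,\ldots,W_{nB}^l)\Rightarrow(W,W_B^1,\ldots,W_B^l)$.

By (3.1) and (3.2), $Ew_{n1}^2=1+\sigma_n^2=O(\sigma_n^2)$ and $E(\bar w_n-1)^2=O(\sigma_n^2/n)\to0$. Lemma 2.3 therefore applies to each replicate, with $\kappa_n=\sigma_n$, $b_n=\beta_n$, $\Phi=\Psi_1$ and $S_n=W_{nB}^\nu+\sigma_n^{-1}W_n$. The resulting $Z_n$ is convex and is minimised by $\beta_n(\theta_{nB}^\nu-\theta_0)$.

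Apply Lemma 2.2 to $U_n$ and then to each replicate in turn, each time letting $T_n$ collect all the vectors already known to converge jointly. This gives
$$(U_n,Y_n^1,\ldots,Y_n^l)\Rightarrow(U,Y^1,\ldots,Y^l),\tag{3.4}$$
where
$$Y_n^\nu=\beta_n(\theta_{nB}^\nu-\theta_0)-c_nU_n,\qquad Y^\nu=h_1(W_B^\nu+C^{-1}W)-cU .$$

(ii) *Moments.* Given the data, the $Y_n^\nu$ are i.i.d. with distribution function $G_n$. Given $W$, the $Y^\nu$ are i.i.d. with distribution function $G$. Choose $v_1,\ldots,v_l$ from $x_1,\ldots,x_k$, with repetitions allowed. As these are continuity points, (3.4) yields
$$\begin{aligned}E\Big[e^{\mathrm it^{\mathrm T}U_n}\prod_\nu G_n(v_\nu)\Big]&=E\Big[e^{\mathrm it^{\mathrm T}U_n}\prod_\nu 1\{Y_n^\nu\le v_\nu\}\Big]\\&\to E\Big[e^{\mathrm it^{\mathrm T}U}\prod_\nu 1\{Y^\nu\le v_\nu\}\Big]=E\Big[e^{\mathrm it^{\mathrm T}U}\prod_\nu G(v_\nu)\Big].\end{aligned}$$
Thus $E[e^{\mathrm it^{\mathrm T}U_n}\pi(G_n(x_1),\ldots,G_n(x_k))]$ has the required limit for every polynomial $\pi$. By the Weierstrass theorem, the same holds for every continuous complex function $\pi$ on $[0,1]^k$. In particular the joint characteristic functions converge, which proves (a) and (b).

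(iii) *Absence of atoms.* Under the conditions of (c), there is a Borel set $H$ of full Lebesgue measure on which $h_1$ is defined and one-one. Fix a coordinate $j$ and a real number $\gamma$, and consider the Borel set $N=\{s\in H:h_1(s)_j=\gamma\}$.

Suppose $s,s'\in N$ agree outside coordinate $j$. The functions $u^{\mathrm T}s+\Psi_1(u)$ and $u^{\mathrm T}s'+\Psi_1(u)$ differ by the same amount, $(s_j-s_j')\gamma$, at $h_1(s)$ and at $h_1(s')$. Each of these points therefore minimises both functions. Hence $h_1(s)=h_1(s')$, and so $s=s'$.

Thus $N$ meets each line parallel to the $j$th axis at most once, and is null by Fubini's theorem. Given $W$, the vector $W_B+C^{-1}W$ has a density and $U$ is constant. So no coordinate of $V-cU$ has an atom, and every $x$ is a continuity point. □

## 4. Examples

These examples account for the three provisos in the introduction. In each, $p=1$, $\theta_0=0$ and $a_n=n^{1/2}$, and the limit functions are strictly convex quadratics.

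**Example 1.** *Finiteness of $\Sigma$ cannot replace Assumption M.* Let $X=(\xi,T)$, where $\xi$ is a fair random sign and $T$ is independent of $\xi$ with density $3t^2$ on $(0,1)$. Take
$$f(\theta,X)=\theta\xi+T^{-2}(|\theta|-T)_+ .$$
Then $Q$ is finite and equals $3\theta^2/2$ on $[-1,1]$, $\Sigma=1$, and Assumption A holds. For odd $n$, the sample criterion is linear with nonzero slope on $|\theta|\le\min_iT_i$, so $|\theta_n|\ge\min_iT_i$. But $P[\min_iT_i\le Kn^{-1/2}]\le K^3n^{-1/2}$ for every $K>0$. Hence $|U_n|\to\infty$ in probability along odd $n$, and the conclusions of both theorems fail.

**Example 2.** *The condition $\sigma_n^2=o(n)$ cannot be dropped.* Let $X=(\xi,L)$, where $\xi\sim\mathrm N(0,1)$ and $L$ is independent of $\xi$ and uniform on $\{1/2,3/2\}$. Take $f(\theta,X)=L\theta^2/2-\theta\xi$, so that $Q(\theta)=\theta^2/2$. For $n\ge2$ let $w_{ni}=n1\{I=i\}$, with $I$ uniform on $\{1,\ldots,n\}$.

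Then (3.1) holds, $\sigma_n^2=n-1$ and $C=\infty$. Condition (3.3) holds because $W_{nB}=-\sqrt{n/(n-1)}\,(\xi_I-\bar\xi_n)$. Assumption B holds with $\beta_n=1$ and $\Psi_1(u)=u^2/2$, so $V\sim\mathrm N(0,1)$. However, $\theta_{nB}=\xi_I/L_I$. Its conditional law tends to that of $\xi/L$, which has variance $20/9$.

**Example 3.** *For singular $\Sigma$, convergence need not hold at every point.* Let $X$ be uniform on $(0,1)$ and $f(\theta,x)=(|\theta|-x)_+$. Then $g=0$, $\Sigma=0$, and $Q(\theta)=\theta^2/2$ on $[-1,1]$. With Efron's multinomial weights and $\beta_n=n^{1/2}$, Assumptions M, A and B and conditions (3.1)–(3.3) hold, $\nabla\Psi_1$ is the identity, and $V=0$. The choice $\theta_{nB}=\min_iX_i>0$ minimises every weighted criterion. It gives $G_{nB0}(0)=0$ for all $n$, whereas $G_{BW0}(0)=1$.
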